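# Reinforcement Learning with Foregone Payoffs in Partnership Games: Slutsky Symmetry or Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which reinforcement learning rules with foregone payoff information converge in all partnership games, the games in which all players receive the same payoff. We treat the Erev–Roth rule with any positive weight on foregone payoffs and, when that weight is one, all smooth translation invariant or scale invariant choice rules under which actions are substitutes. There are only two possibilities. If the long-run response to constant payoffs is Slutsky symmetric, play almost surely approaches the set of equilibria in every partnership game. Otherwise, partnership games generate arbitrary dynamics: up to a small $C^1$ perturbation, any inward-pointing vector field on a ball governs long-run play in some partnership game, almost surely and from all initial weights. With three or more actions, the Erev–Roth rule falls in the second case whenever foregone payoffs are discounted, however slightly. We obtain a similar dichotomy for potential games.

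Keywords: Reinforcement learning; foregone payoffs; partnership games; potential games; quantal response; integrability

## 1 Introduction

In this paper, we ask when players who share one payoff function and observe foregone payoffs learn to play an equilibrium. We give a necessary and sufficient condition on the learning rule, and we show that when it fails, common interests place essentially no restriction on long-run behaviour.

The setting is that of Funai (2019). A fixed game is played repeatedly, and each player keeps a weight for each action. The weight of the chosen action grows by the realised payoff, and every other weight grows by $\delta$ times the payoff which that action would have earned. Under the rule of Erev and Roth (1998), choice probabilities are proportional to weights. We also allow general choice rules. The model is then a case of the experience-weighted attraction learning of Camerer and Ho (1999). When $\delta=1$, it is stochastic fictitious play against the joint empirical distribution of the opponents' actions.

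The condition concerns the mixed action on which a player settles when payoffs are constant. Its Jacobian must be symmetric with respect to compensated payoff changes, as in Slutsky's condition for demand. For the Erev–Roth rule, this holds exactly when $\delta=1$ or there are two actions. So for every $\delta\in(0,1)$, there is a partnership game with three actions per player and a unique equilibrium in which play almost surely cycles forever, whatever the initial weights. In other partnership games, play approaches a strange attractor with positive probability.

The proof uses two kinds of players. "Recorders" store a point of $\mathbb R^d$ in their choice probabilities. A smaller population of "pumps" responds to that point and, through the common payoff, pushes on it. Under Slutsky symmetry, the push is always a gradient. An asymmetry at a single payoff vector is enough to make it any prescribed vector field.

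Earlier work provides sufficient conditions for convergence. Funai (2019) proves convergence under a contraction condition and, for $\delta=1$, identifies the limit as a regular quantal response equilibrium (Goeree et al., 2005). Hopkins and Posch (2005) prove convergence in two-player partnership games for $\delta=0$. Hofbauer and Sandholm (2002) prove it for stochastic fictitious play with perturbed best responses and product beliefs, and Coucheney et al. (2015) for related payoff-based dynamics. The Lyapunov function in our convergence proof is adapted from this literature. These results, and the close relation between reinforcement and belief learning found by Hopkins (2002), might suggest that intermediate values of $\delta$ behave like the endpoints. Our results show that they do not.

Sandholm (2014) observes that many convergence proofs assume an integrable choice function, and Hofbauer and Sandholm (2009) give a non-integrable dynamic which cycles in a stable game. We show that integrability is necessary for convergence in all partnership games. The closest precedent we know is in population genetics: Akin (1979) shows that adding suitable selection to a non-gradient field produces a Hopf bifurcation. That result is local and deterministic, while ours is global, holds almost surely and yields arbitrary dynamics. The link between Slutsky asymmetry and cycles is due to Ville (see Hurwicz and Richter, 1979).

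Lastly, universality theorems go back to Smale (1976). Andrade et al. (2021) approximate arbitrary flows over finite horizons by replicator dynamics in unrestricted matrix games. Palaiopanos et al. (2017) find chaos in congestion games under large constant step sizes. Here the payoffs are identical, the step sizes vanish and the horizon is infinite.

## 2 Model

There are $N$ players, each with actions $1,\dots,m$. The number $m\ge2$ is fixed, while $N$ may vary with the game. Let $\Delta_m$ be the simplex of mixed actions and $\Delta=\Delta_m^N$. Player $i$'s payoff function $\pi_i$ is extended multilinearly to $\Delta$, and $u_i(x)=(\pi_i(k,x_{-i}))_{k=1}^m$. The game is a *partnership game* if all $\pi_i$ equal one function $\pi$. It is a *potential game* if there is a function $\pi$ such that each $\pi_i-\pi$ is independent of $i$'s action.

Let $\mathcal D$ be $\mathbb R^m$ or $(0,\infty)^m$. In the second case, payoffs must be positive. A *choice rule* is a smooth ($C^\infty$) map $C:\mathcal D\to\operatorname{int}\Delta_m$ with
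$$\partial C_k/\partial a_l<0\qquad(k\ne l).$$
The logit, independent probit and power rules are examples.

A *learning rule* is a pair $(C,\delta)$ with $\delta\in(0,1]$, used by all players. Given initial weights $w_{0,i}\in\mathcal D$, the players draw their period-$n$ actions $s_{n,i}$ independently from
$$p_{n,i}=C\big(w_{n,i}/(n+1)\big)$$
and update by
$$w_{n+1,i,k}=w_{n,i,k}+\big(\delta+(1-\delta)\mathbb 1\{s_{n,i}=k\}\big)\pi_i(k,s_{n,-i}).$$

Put $g(t)=\delta+(1-\delta)t$ and $\Gamma(x)=\operatorname{diag}(g(x_k))$ for $x\in\Delta_m$. A profile $x\in\Delta$ is an *equilibrium* if $x_i=C(\Gamma(x_i)u_i(x))$ for each $i$. For the Erev–Roth rule, these are the fixed points studied by Funai. For $\delta=1$, they are the quantal response equilibria associated with $C$.

We distinguish three families of learning rules. Let $\mathbf 1=(1,\dots,1)$.

- **(T)** $\delta=1$, $\mathcal D=\mathbb R^m$ and $C(a+t\mathbf 1)=C(a)$ for all $t$.
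- **(S)** $\delta=1$, $\mathcal D=(0,\infty)^m$ and $C(ta)=C(a)$ for all $t>0$.
- **(ER)** $\delta\in(0,1]$, $\mathcal D=(0,\infty)^m$ and $C(a)=a/\sum_k a_k$.

We set $\psi(t)=t$ in (T) and $\psi(t)=\log t$ in (S) and (ER). Two payoff vectors are *equivalent* if they differ by a multiple of $\mathbf 1$ in (T), or by a positive factor in (S) and (ER).

For $u\in\mathcal D$, the equation $x=C(\Gamma(x)u)$ has a unique solution $f(u)$, which we call the *stationary response*. If $\delta=1$, then $f=C$. In (ER), $f(u)$ is the normalised Perron vector of the positive matrix
$$A_u=\delta u\mathbf 1^{\top}+(1-\delta)\operatorname{diag}(u).$$
In each case $f$ is smooth and takes the same value at equivalent vectors.

## 3 Convergence Results

### 3.1 Main results

**Definition 1.** *The learning rule is* Slutsky symmetric *if $v\cdot Df(u)v'=v'\cdot Df(u)v$ for all $u\in\mathcal D$ and all $v,v'$ orthogonal to $f(u)$.*

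A learning rule is *convergent* in a class of games if, in every game of the class and for all initial weights, the distance from $p_n$ to the set of equilibria tends to zero almost surely.

To describe the opposite case, let $B$ be the closed unit ball of $\mathbb R^d$. A vector field $X$ on $B$ is *inward* if $z\cdot X(z)<0$ for $|z|=1$. An *attractor* is a nonempty compact invariant set which uniformly attracts a neighbourhood of itself.

**Definition 2.** *A learning rule is* universal *in a class of games if the following holds for every $d$ and every smooth inward field $X$ on $B$. Arbitrarily $C^1$-close to $X$, there is an inward $C^1$ field $Y$ for which one can find a game in the class, a $C^1$ embedding $\iota:B\to\Delta$ and $\kappa>0$ such that the equilibria are the images of the zeros of $Y$ and, for all initial weights:*

*(U1) almost surely, $p_n-\iota(z(t_n))\to0$ for some solution of $\dot z=Y(z)$ and some times $t_n=\kappa\log n+O(1)$ with $t_{n+1}-t_n\to0$;*

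*(U2) for each attractor $A$ of $Y$, $\operatorname{dist}(p_n,\iota(A))\to0$ with positive probability;*

*(U3) if $Y(z^*)=0$ and $DY(z^*)$ has an eigenvalue with positive real part, then $\mathbb P(p_n\to\iota(z^*))=0$.*

**Theorem 1.** *For a learning rule in (T), (S) or (ER), the following are equivalent.*

*(a) The rule is convergent in partnership games.*

*(b) The rule is Slutsky symmetric.*

*(c) There is a function $H:f(\mathcal D)\to\mathbb R$ such that, for every $u$, $f(u)$ maximises $\psi(u\cdot x)-H(x)$ over $x\in f(\mathcal D)$.*

*If these conditions hold and $C$ is real analytic, then in each partnership game $p_n$ almost surely converges to an equilibrium. If they fail, the rule is universal in partnership games.*

*Proof.* Appendix B shows that (b) and (c) are equivalent and imply the convergence statements. Appendix C proves universality when (b) fails. By Proposition 2 below, a universal rule is not convergent. □

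Both halves of the proof use the one-form
$$\omega=\psi'(f(u)\cdot u)\,f(u)\cdot du\qquad\text{on }\mathcal D.$$

**Lemma 1.** *The rule is Slutsky symmetric if and only if $\omega$ is closed.*

*Proof.* Let $e(u)=\mathbf 1$ in (T) and $e(u)=u$ otherwise. The flow of $e$ preserves $\omega$, and $\omega(e)=1$. Hence $d\omega(e,\cdot)=0$ by Cartan's formula. For $v,v'\perp f(u)$,
$$d\omega(v,v')=\psi'(f(u)\cdot u)\,\big(v'\cdot Df(u)v-v\cdot Df(u)v'\big).$$
Since $e(u)$ and $f(u)^\perp$ span $\mathbb R^m$, the claim follows. □

### 3.2 The Erev–Roth rule

**Proposition 1.** *The rule (ER) is Slutsky symmetric if and only if $\delta=1$ or $m=2$.*

*Proof.* We have $f(u)=x$ exactly when $u$ is a positive multiple of $h=(x_k/g(x_k))_k$. Therefore
$$\omega=d\log(x\cdot u)-\frac{h\cdot dx}{h\cdot x}.$$
The form $h\cdot dx$ is exact, so $\omega$ is closed if and only if $d(h\cdot x)\wedge(h\cdot dx)$ vanishes on the open simplex. Write $h^2=(h_k^2)_k$. Differentiation gives $d(h\cdot x)=(2h-(1-\delta)h^2)\cdot dx$, and hence
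$$d(h\cdot x)\wedge(h\cdot dx)=-(1-\delta)\,(h^2\cdot dx)\wedge(h\cdot dx).$$
This vanishes at $x$ exactly when $\delta=1$ or the vectors $\mathbf 1,h,h^2$ are linearly dependent. They are always dependent if $m=2$. Since $t/g(t)$ is strictly increasing, Vandermonde's determinant shows that they are independent whenever $x$ has three distinct coordinates. □

**Corollary 1.** *If $\delta=1$ or $m=2$, Erev–Roth learning with foregone payoffs almost surely converges to an equilibrium in every partnership game. If $0<\delta<1$ and $m\ge3$, it is universal in partnership games.*

*Remark.* Discounting is not the only source of asymmetry. Let $\delta=1$, and suppose that players use the Erev–Roth rule but switch to a fixed mixed action $y$ with probability $\beta\in(0,1)$. This rule is in (S), with $h=x-\beta y$, and the two-form above equals $-\beta(x\cdot dx)\wedge(y\cdot dx)$. For $m\ge3$, the rule is therefore universal unless $y$ is uniform.

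### 3.3 Almost sure cycling

**Proposition 2.** *If a rule is universal in a class of games, the class contains a game with a unique equilibrium in which, for all initial weights, the limit set of $(p_n)$ is almost surely one fixed closed curve not containing the equilibrium.*

*Proof.* Take $d=2$ and $X(z)=(1-4|z|^2)z+(-z_2,z_1)$. This field has a hyperbolic source and a hyperbolic periodic orbit which attracts all other points. It is structurally stable, so every $C^1$-close field $Y$ has the same description. By (U3), the solution in (U1) is almost surely not the source, so it approaches the periodic orbit. Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, the limit set of $(p_n)$ is the whole image of that orbit. □

Similarly, by (U2), any attractor which persists under $C^1$ perturbations, such as a hyperbolic strange attractor, is approached with positive probability in some game of the class.

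### 3.4 Potential games

In potential games with $\delta=1$, no invariance assumption is needed. The next result also covers the logit and independent probit rules with $\delta<1$.

**Theorem 2.** *Suppose either that $\delta=1$ and $C$ is any choice rule, or that $\delta<1$ and $C$ is a translation invariant choice rule on $\mathbb R^m$ which commutes with permutations of the actions. If $\delta=1$ and $DC$ is everywhere a symmetric matrix, the rule is convergent in potential games. Otherwise, it is universal in potential games.*

*Proof.* See Appendix D. □

Thus, for $\delta=1$, the additively perturbed best responses are the only choice rules which converge in all potential games.

## 4 Conclusion

For the rules studied here, convergence under common interests is decided by a property of individual choice. A player whose stationary response maximises a perturbed payoff, or a perturbed logarithm of payoff, learns equilibrium play with others of the same kind in every partnership game. Any other rule in these families produces arbitrary dynamics.

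Our constructions use many players, and we give no bound on their number. For rules outside (T), (S) and (ER), including logit choice with $\delta<1$, the question for partnership games remains open. Theorem 2 answers it only for the larger class of potential games.

## Appendix A Stochastic approximation

The arguments in this appendix follow standard lines (Benaïm, 1999). Let $r_i(s)$ be the vector added to player $i$'s weights when profile $s$ is played. We define $\rho(s)\in\mathcal D^N$ and $\theta(s)>0$ as follows.

- In partnership games under (T), $\rho_i=r_i-\pi\mathbf 1$ and $\theta=1$.
- In partnership games under (S) or (ER), $\rho_i=r_i$ and $\theta=\pi$.
- In the construction of Appendix D, $\theta=1$, with $\rho_i=r_i$ if $\delta=1$ and $\rho_i=r_i-r_{i,m}\mathbf 1$ if $\delta<1$.

Set
$$R_n=1+\sum_{t<n}\theta(s_t),\qquad b_n=\frac{w_0+\sum_{t<n}\rho(s_t)}{R_n}.$$
In every case $p_{n,i}=C(b_{n,i})$. Let $\mathcal C$ be the convex hull of the points $\rho(s)/\theta(s)$. Then $b_n$ stays in the convex hull of $\mathcal C$ and $w_0$, which is a compact subset of $\mathcal D^N$. Extending $\rho$ and $\theta$ multilinearly, define
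$$F(b)=\rho(x)/\theta(x)-b,\qquad x_i=C(b_i).$$
The equilibria are exactly the profiles $x$ associated with zeros of $F$.

Consider Lipschitz paths in compact subsets of $\mathcal D^N$. Such a path is an *approximate solution* if $\dot b=F(b)+O(e^{-\tau/3})$ as $\tau\to\infty$. It is an *entire solution* if $\dot b=F(b)$ on all of $\mathbb R$.

**Lemma 2.** *Almost surely, there are an approximate solution $b(\cdot)$ and times $\tau_n=\log n+O(1)$, with $\tau_{n+1}-\tau_n\to0$, such that $b_n-b(\tau_n)\to0$.*

*Proof.* Put $\gamma_n=\theta(p_n)/R_n$ and $\tau_n=\sum_{t<n}\gamma_t$. Since $R_n$ is of order $n$,
$$b_{n+1}-b_n=\frac{\rho(s_n)-\theta(s_n)b_n}{R_{n+1}}=\gamma_nF(b_n)+e_n,$$
where $e_n$ is the sum of a martingale difference of size $O(1/n)$ and a term of size $O(1/n^2)$. The same description applies to $\log R_{n+1}-\log R_n-\gamma_n$, so $\tau_n=\log n+O(1)$ almost surely.

By the martingale convergence theorem, $\sum n^{1/3}e_n$ converges almost surely. Abel summation gives $\sum_{t\ge n}e_t=O(n^{-1/3})$. For large $n$, set $b(\tau_n)=b_n+\sum_{t\ge n}e_t$ and interpolate linearly. On $(\tau_n,\tau_{n+1})$, the derivative is $F(b_n)=F(b(\tau))+O(n^{-1/3})$. □

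**Lemma 3.** *Let $Y$ be an inward $C^1$ field, and let $\hat\iota:B\to\mathcal D^N$ be a $C^1$ map such that $\iota=(C\circ\hat\iota_i)_i$ is an embedding. Suppose that:*

*(i) $F\circ\hat\iota=\kappa\,D\hat\iota\,Y$;*

*(ii) every entire solution lies in $\hat\iota(B)$;*

*(iii) every approximate solution satisfies $b(\tau)-\hat\iota(z(\kappa\tau))\to0$ for some solution $z$ of $\dot z=Y(z)$.*

*Then the equilibria are the images of the zeros of $Y$, and (U1)–(U3) hold.*

*Proof.* The claim about equilibria follows from (i) and (ii), and (U1) follows from (iii) and Lemma 2.

*(U2).* Since $F(b)+b\in\mathcal C$, the distance to $\mathcal C$ decays exponentially along solutions. Thus the union of the entire solutions is a global attractor, and it lies in $\mathcal C\cap\hat\iota(B)$. The set $\hat\iota(A)$ is an attractor within it. An attractor within an attractor is an attractor of the whole flow (Conley, 1978, Section II.5). Choose $\epsilon,T>0$ so that the closed $2\epsilon$-neighbourhood $\mathcal U$ of $\hat\iota(A)$ is uniformly attracted and is carried into the $\epsilon$-neighbourhood at all times beyond $T$.

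Every point of $\mathcal C$ is the limit of $b_n$ along some sequence of profiles, and every finite history has positive probability. So $\mathbb P(b_n\in\mathcal U)>0$ for all large $n$. By Doob's inequality, with conditional probability at least $1/2$, all sums $\sum_{t=n}^{n'}e_t$ are bounded by a fixed multiple of $n^{-1/2}$.

On this event, for large $n$, Gronwall's inequality keeps the process within $\epsilon$ of an exact solution over each later $\tau$-interval of length between $T$ and $T+1$. By induction, it is in $\mathcal U$ at the ends of successive such intervals. The tracking errors over intervals of any fixed length tend to zero almost surely, so the process approaches $\hat\iota(A)$.

*(U3).* We use the theorem of Brandière and Duflo (1996), in the corrected form of Raimond and Tarrès (2023, Theorem 2.2.4). Suppose that
$$a_{n+1}-a_n=\frac{\tilde F(a_n)+\xi_{n+1}}{n+2},$$
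where $(\xi_n)$ are bounded martingale differences and $\tilde F$ is $C^2$ near a zero $a^*$. Let $\xi^+$ be the spectral projection of $\xi$ for the eigenvalues of $D\tilde F(a^*)$ with positive real part. Then the event that $a_n\to a^*$ and $\liminf\mathbb E[|\xi_{n+1}^+|^2\mid s_0,\dots,s_{n-1}]>0$ has probability zero.

Take $a_n=(R_nb_n,R_n)/(n+1)$, for which $\tilde F(a)=(\rho,\theta)(x)-a$. If $p_n\to x^*=\iota(z^*)$, then $a_n\to a^*=(\rho,\theta)(x^*)$ almost surely. In the coordinates $a=(rb,r)$, the field $\tilde F$ gives $\dot b=(\theta(x)/r)F(b)$. By (i), $D\tilde F(a^*)$ therefore has an eigenvalue $\lambda$ with positive real part. Let $\ell$ be a corresponding left eigenvector.

If $\ell\cdot(\rho,\theta)(s)$ were constant in $s$, then $\ell\cdot\tilde F(a)$ would be a constant minus $\ell\cdot a$, forcing $\lambda=-1$. So this function is not constant. Its variance is then bounded away from zero near the fully mixed profile $x^*$. Since $\ell\cdot\xi=\ell\cdot\xi^+$, the theorem applies. □

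**Lemma 4.** *Let $Y$ be inward with Lipschitz constant $\Lambda$, and let $\kappa\Lambda<c$. If a path in $B$ satisfies $\dot\zeta=\kappa Y(\zeta)+O(e^{-c\tau})$, then $\zeta(\tau)-z(\kappa\tau)\to0$ for a solution of $\dot z=Y(z)$ which lies in $B$ at large times.*

*Proof.* Extend $Y$ to $\mathbb R^d$ with the same Lipschitz constant. Let $\zeta_n$ solve $\dot\zeta_n=\kappa Y(\zeta_n)$ with $\zeta_n(n)=\zeta(n)$. Gronwall's inequality gives
$$|\zeta_{n+1}(\tau)-\zeta_n(\tau)|=O\big(e^{-cn+\kappa\Lambda|n-\tau|}\big).$$
Summing over $n\ge\lfloor\tau\rfloor$ shows that $\zeta_n$ converges to a solution within $O(e^{-c\tau})$ of $\zeta(\tau)$. Since $Y$ is inward, $\limsup|\zeta(\tau)|<1$, so this solution is eventually in $B$. □

## Appendix B The proof of Theorem 1: symmetric rules

**Lemma 5.** *Let $T$ be a matrix with negative off-diagonal entries and zero column sums, and let $x$ be a positive vector. If the form $v'\cdot Tv$ is symmetric on $x^\perp$, then it is positive definite there.*

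*Proof.* Otherwise, there is a nonzero $v\perp x$ with $Tv=\lambda v+\beta x$ and $\lambda\le0$. Changing the sign of $v$ if necessary, assume $\beta\le0$. The set $I=\{k:v_k>0\}$ is nonempty and proper. The sum $\sum_{k\in I}T_{kl}$ is positive for $l\in I$ and negative for $l\notin I$. Hence $\sum_{k\in I}(Tv)_k>0$. But $\sum_{k\in I}(\lambda v_k+\beta x_k)\le0$, a contradiction. □

**(b) implies (c).** By Lemma 1, $\omega=dJ$ for some $J$ on $\mathcal D$. By Proposition 1, either $f=C$, or we are in (ER) with $m=2$. In the latter case $u_1/u_2=h_1/h_2$, which has a positive derivative in $x_1$. In both cases, Lemma 5 applies to $Df(u)$.

The Hessian of $\psi^{-1}\circ J$ annihilates $e(u)$, and on $f(u)^\perp$ its quadratic form is a positive multiple of that of $Df(u)$. Thus $\psi^{-1}\circ J$ is convex. Its tangent inequality at $u'$ reads
$$\psi(u\cdot f(u'))-J(u)\le\psi(u'\cdot f(u'))-J(u').$$
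Define $H(x)=\sup_u[\psi(u\cdot x)-J(u)]$. For $x=f(u')$, the supremum is attained at $u'$. Hence $\psi(u\cdot x)-H(x)\le J(u)$, with equality at $x=f(u)$.

**(c) implies (b).** Let $J(u)$ be the maximal value. Since the maximiser $f$ is continuous, the envelope theorem gives $dJ=\omega$. Lemma 1 applies.

**(b) implies convergence.** Define the relative payoff vector by
$$U(x,u)=\begin{cases}u-(x\cdot u)\mathbf 1&\text{in (T)},\\ u/(x\cdot u)&\text{in (S) and (ER)}.\end{cases}$$
In a partnership game, $F_i(b)=V(b_i,u_i(x))$, where, for a single player's state $b$,
$$V(b,u)=\Gamma(C(b))\,U(C(b),u)-b.\tag{1}$$
Also put $\hat u(b)=\Gamma(C(b))^{-1}b$, so that $f(\hat u(b))=C(b)$. With $\hat u_i=\hat u(b_i)$, define
$$\mathcal L(b)=\psi(\pi(x))-\sum_i\big[\psi(x_i\cdot\hat u_i)-J(\hat u_i)\big],\qquad v_i=U(x_i,u_i(x))-U(x_i,\hat u_i).$$
Then $v_i\perp x_i$, and $dJ=\omega$ gives $d\mathcal L=\sum_iv_i\cdot dx_i$.

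The vector $F_i(b)-\Gamma(x_i)v_i$ is a multiple of $e(b_i)$, which $DC(b_i)$ annihilates. Along an approximate solution, therefore,
$$\dot x_i=DC(b_i)\Gamma(x_i)v_i+O(e^{-\tau/3}).$$
The form $v\cdot DC\,\Gamma v$ is positive on $x_i^\perp\setminus\{0\}$. For $\delta=1$, this is Lemma 5. For $m=2$, with $T=DC$, it equals $(v_1-v_2)(T_{11}\Gamma_{11}v_1+T_{12}\Gamma_{22}v_2)$, which is positive because $v_1v_2<0$ and $T_{11}>0>T_{12}$. By compactness, there are $c,K>0$ with
$$\dot{\mathcal L}\ge c|v|^2-K|v|e^{-\tau/3}.\tag{2}$$

Since $\mathcal L$ and $v$ are bounded, $\mathcal L$ has a limit $\mathcal L_\infty$ and $\int|v|^2d\tau<\infty$. As $v$ is Lipschitz in time, $v\to0$. At any limit point, $u_i(x)$ is equivalent to $\hat u_i$, so $x_i=f(u_i(x))$. With Lemma 2, this proves (a).

Suppose that $C$, and hence $\mathcal L$, is analytic. Put $r=|v|+e^{-\tau/3}$ and $\mathcal E=\mathcal L_\infty-\mathcal L+K'e^{-2\tau/3}$. For large $K'$, (2) gives $-\dot{\mathcal E}\ge c'r^2$ with $c'>0$, so $\mathcal E$ decreases to zero. Since $|\nabla\mathcal L|=O(|v|)$, Łojasiewicz's inequality near the compact limit set gives $\mathcal E^\beta=O(r)$ for some $\beta\in[1/2,1)$. Hence $r=O(-\frac{d}{d\tau}\mathcal E^{1-\beta})$ is integrable. As $|\dot x|=O(r)$, the path $x(\tau)$ converges. □

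## Appendix C The proof of Theorem 1: asymmetric rules

Suppose that $d\omega\ne0$ at $u^*$. Extend $X$ smoothly to $\mathbb R^d$ so that $z\cdot X(z)<0$ for $|z|\ge1$ and $X(z)=-z$ for $|z|\ge3/2$. Let $Q=[-3,3]^d$. We choose small numbers $\eta,\sigma,\varepsilon$ and a large integer $L$, in that order, and verify the hypotheses of Lemma 3.

We write the estimates for approximate solutions. Each follows from a differential inequality or a uniform entry time. For an entire solution, the same argument applies without error terms and from arbitrarily early starting times. In that case "eventually" becomes "always", and every quantity shown to vanish asymptotically is zero. This gives hypothesis (ii) along with (iii).

### Step 1: Players with the same role synchronise

Fix $u^0\in\mathcal D$. The field $V(\cdot,u^0)$ has the zero $\hat b(u^0)$, where $\hat b(u)=\Gamma(f(u))U(f(u),u)$. We first show that this zero is linearly stable and globally attracting.

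In (T), the equation modulo $\mathbf 1$ is $\dot b=u^0-b$. In (S) and (ER), the direction of $b$ follows a time change of the direction of the linear flow generated by $A_{u^0}$. By the Perron–Frobenius theorem, this direction has a linearly stable and globally attracting rest point. In all cases, the remaining coordinate $\mathbf 1\cdot b$ relaxes at rate one towards a function of $C(b)$. This proves the claim.

By Lyapunov's theorem, there are an inner product and $c\in(0,1/3)$ with the following property. For every sufficiently small closed ball $O$ about $\hat b(u^0)$ and every $u$ sufficiently near $u^0$,
$$\hat b(u)\in\operatorname{int}O,\qquad\langle v,D_bV(b,u)v\rangle\le-2c|v|^2\quad(b\in O).\tag{3}$$

Now suppose that, along an approximate solution, players $i$ and $i'$ have payoff vectors $M(\tau)x_{i'}$ and $M(\tau)x_i$, where for some scalar $a(\tau)$,
$$\big|\psi(M_{kl}(\tau))-\psi(u_k^0)-\psi(u_l^0)-a(\tau)\big|\le6\eta\quad\text{for all }k,l.\tag{4}$$
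We claim that, for $\eta$ small in terms of $u^0$ and $O$ only,
$$b_i,b_{i'}\in O\text{ eventually},\qquad b_i-b_{i'}=O(e^{-c\tau}).\tag{5}$$

If the left side of (4) is zero, every $Mx$ is equivalent to $u^0$. So under (4), the map $(b,b')\mapsto V(b,MC(b'))$ is within $O(\eta)$ of $V(b,u^0)$ in $C^1$ on compact sets. By (1), both states eventually lie in a compact convex subset of $\mathcal D$ which can be chosen independently of the game and of small $\eta$. The flow of $V(\cdot,u^0)$ carries this set into the ball concentric with $O$ of half its radius within a fixed time. Gronwall's inequality over intervals of that length gives the first part of (5).

Inside $O$, (3) and the small derivative with respect to $b'$ give
$$\tfrac{d}{d\tau}|b_i-b_{i'}|\le-c|b_i-b_{i'}|+O(e^{-\tau/3}),$$
which proves the second part.

We apply this step at $u^0=\psi^{-1}(0)\mathbf 1$ for recorders and at $u^0=u^*$ for pumps, with a common $c$.

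### Step 2: Recorders

Define
$$u^R(t)=\big(\psi^{-1}(\eta t),\psi^{-1}(0),\dots,\psi^{-1}(0)\big).$$
Suppose that a player's payoff vector is equivalent to $u^R(t)$ with $|t|\le3$. For $k,l\ge2$, we have $V_k-V_l=-(b_k-b_l)$ if $\delta=1$. In (ER),
$$V_k-V_l=\Big(\frac{(1-\delta)U_2}{\mathbf 1\cdot b}-1\Big)(b_k-b_l).$$
At the base point of Step 1, the coefficient is $-m\delta/(1+(m-1)\delta)<0$. After shrinking $c$, the recorders' ball and $\eta$, it is at most $-c$ throughout that ball. Thus in all cases
$$b_k-b_l=O(e^{-c\tau})\qquad(k,l\ge2).\tag{6}$$
We now fix $c$ and $\eta$.

On the set $b_2=\dots=b_m$, use the coordinates $(\zeta,b_2)$, where
$$\eta\zeta=\psi(\hat u(b)_1)-\psi(\hat u(b)_2).$$
If $\delta=1$, the right side is $\psi(b_1)-\psi(b_2)$. In (ER), it is $\log(h_1/h_2)$, which has a positive derivative with respect to $\log(b_1/b_2)$. So these are coordinates, and $C_1(b)=q(\zeta)$ with $q'>0$. The equation $\dot b=V(b,u^R(t))$ becomes
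$$\dot\zeta=\lambda(\zeta,b_2,t)(t-\zeta),\qquad\dot b_2=\nu(\zeta,t)-b_2,\tag{7}$$
with $\lambda,\nu$ smooth and $\lambda>0$. Indeed, $\lambda=1$ in (T), and otherwise
$$\tfrac{d}{d\tau}\log(b_1/b_2)=\frac{U_2}{\hat u(b)_2}\big(e^{\eta(t-\zeta)}-1\big).$$

When $x_1=q(\zeta)$, the derivative $\partial_t\psi(x\cdot u^R(t))$ equals $\eta q$ in (T) and $\eta qe^{\eta t}/(qe^{\eta t}+1-q)$ otherwise. Both expressions have a positive derivative in $\zeta$. Define $W_0$ by letting $W_0'(t)$ be their value at $\zeta=t$. Then
$$\partial_t\big[\psi(x\cdot u^R(t))-W_0(t)\big]=\alpha(\zeta,t)(\zeta-t)\tag{8}$$
for a smooth $\alpha>0$. Finally, put
$$\mu(t)=\frac{\alpha(t,t)}{\lambda(t,\nu(t,t),t)}>0.$$

### Step 3: Pumps

Choose an affine plane through $u^*$, with coordinates $(t_1,t_2)$ centred there, on which $d\omega=a\,dt_1\wedge dt_2$ and $a(0)\ne0$. In the local coordinates $\xi_1=\int_0^{t_1}a(t,t_2)\,dt$ and $\xi_2=t_2$, we have $d\omega=d\xi_1\wedge d\xi_2$. We thus obtain a smooth map $\vartheta$ from a disc about $0\in\mathbb R^2$ into $\mathcal D$ such that $\vartheta(0)=u^*$ and $\vartheta^*\omega-\xi_1d\xi_2$ is exact.

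Let $\chi$ be smooth, equal to one for $|z|\le3/2$ and zero for $|z|\ge2$. For $j=1,\dots,d$, set
$$u^j(z)=\vartheta\big(\sigma\mu(z_j)(X_j(z)+z_j),\ \sigma\chi(z)z_j\big).$$
Fix $\sigma>0$ so small that these maps are defined and $|\psi(u^j_k(z))-\psi(u_k^*)|\le3\eta$ for all $z$ and $k$. The first argument of $\vartheta$ vanishes for $|z|\ge3/2$, and $\mu(z_j)z_j\,dz_j$ is exact. Hence there is a smooth $W_1$ such that
$$\sum_j(u^j)^*\omega-dW_1=\sigma^2\sum_j\mu(z_j)X_j(z)\,dz_j.\tag{9}$$

For $\tilde x=(\tilde x^1,\dots,\tilde x^d)\in\Delta_m^d$, define
$$T(\tilde x,z)=\nabla_z\Big[\sum_j\psi(\tilde x^j\cdot u^j(z))-W_1(z)\Big].$$
By (9), and because each $u^j$ is constant for $|z|\ge2$,
$$T_j(\tilde x,z)=\sigma^2\mu(z_j)X_j(z)\quad\text{if }\tilde x^l=f(u^l(z))\text{ for all }l,\text{ or if }|z|\ge2.\tag{10}$$

### Step 4: The game

For each $j$, take a group of $L$ recorders and a group of $\varepsilon L$ pumps, where $\varepsilon$ is rational and $\varepsilon L\ge2$ is an integer. Put $\phi_i(z)=u^R(z_j)$ if $i$ is a recorder in group $j$, and $\phi_i(z)=u^j(z)$ if $i$ is a pump in group $j$. Let
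$$\Xi(s,z)=\sum_i\psi(\phi_{i,s_i}(z))-L\sum_jW_0(z_j)-\varepsilon LW_1(z).$$
The common payoff is
$$\pi(s)=\begin{cases}\max_{z\in Q}\Xi(s,z)&\text{in (T)},\\[2pt] \int_Qe^{\Xi(s,z)}dz&\text{in (S) and (ER)}.\end{cases}$$

For two members $i,i'$ of one group, the matrix $M_{kl}=\pi(k,l,x_{-\{i,i'\}})$ is symmetric and satisfies (4). This is because additive bounds survive maxima and expectations, while multiplicative bounds survive integrals and expectations. For the same reason, a recorder's payoff vector is always equivalent to $u^R(t)$ for some $|t|\le3$. Thus (5) and (6) apply.

Call a state *synchronised* if the members of each group have equal states and every recorder has $b_2=\dots=b_m$. The field $F$ is tangent to the subspace of such states. By (5) and (6), a linear projection onto this subspace moves an approximate solution by $O(e^{-c\tau})$. The projected path solves $\dot b=F(b)+O(e^{-c\tau})$.

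Write a synchronised state as $(\zeta,y)$. Here $\zeta\in\mathbb R^d$ lists the recorders' $\zeta$-coordinates, and $y$ lists their coordinates $b_{j,2}$ and the pumps' states $\tilde b_j$. By (7), $\operatorname{dist}(\zeta,Q)\to0$. Moreover, $y$ eventually lies in the compact convex set $\mathcal Y=I^d\times O^d$. Here $O$ is the pumps' ball, and $I$ is a compact interval containing $\nu([-3,3]^2)$ in its interior, chosen inside $(0,\infty)$ in (S) and (ER).

### Step 5: Large groups

For group mixed actions $x^j$ of recorders and $\tilde x^j$ of pumps, define
$$\Psi(x,\tilde x,z)=\sum_j\big[\psi(x^j\cdot u^R(z_j))-W_0(z_j)\big]+\varepsilon\Big[\sum_j\psi(\tilde x^j\cdot u^j(z))-W_1(z)\Big].$$
At a state $(\zeta,y)\in Q\times\mathcal Y$, (8) gives
$$\partial\Psi/\partial z_j=\alpha(\zeta_j,z_j)(\zeta_j-z_j)+\varepsilon T_j(\tilde x,z).$$
By (10), this is negative on the face $z_j=3$ and positive on the face $z_j=-3$. So every maximiser of $\Psi$ over $Q$ is interior and solves
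$$z_j=\zeta_j+\varepsilon\,T_j(\tilde x,z)/\alpha(\zeta_j,z_j),\qquad j=1,\dots,d.\tag{11}$$
For small $\varepsilon$, the right side has Lipschitz constant less than one in $z\in Q$. The maximiser $z^*$ is therefore unique. The Hessian there is $-\operatorname{diag}(\alpha(\zeta_j,\zeta_j))+O(\varepsilon)$, which is negative definite. Thus $z^*$ is smooth in the state, and $z^*\to\zeta$ in $C^1$ as $\varepsilon\to0$.

We claim that, for fixed small $\varepsilon$ and $L\to\infty$,
$$U(x_i,u_i(x))\to U(x_i,\phi_i(z^*))\quad\text{in }C^1(Q\times\mathcal Y).\tag{12}$$

*Cases (S) and (ER).* Since $e^{\Xi}$ is a product over players,
$$U(x_i,u_i(x))=\frac{\int_QU(x_i,\phi_i(z))e^{L\Psi}dz}{\int_Qe^{L\Psi}dz}.$$
Divide both integrals by $e^{L\Psi(z^*)}$ and insert a smooth cutoff around $z^*$. The discarded parts and their first derivatives in the state are exponentially small. Substitute $z=z^*+v/\sqrt L$. By Taylor's formula, the exponent becomes $-v\cdot A(\zeta,y,v/\sqrt L)v$, where $A$ is smooth and uniformly positive definite on the support of the cutoff. The integrands and their first derivatives in the state are dominated by a polynomial times a Gaussian, and they converge uniformly for bounded $v$. This proves (12).

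*Case (T).* Let $P=\max_{z\in Q}\Psi$, a continuous function on $\Delta_m^{2d}$. It is smooth near the compact set of mixed actions arising from $Q\times\mathcal Y$, because the maximiser there is unique, interior and nondegenerate. Since $\Psi$ is affine in the mixed actions, $\pi(s)=LP(\bar s)$, where $\bar s$ lists the groups' action frequencies. At synchronised states, $\pi(x)/L$ is therefore the Bernstein polynomial of $P$.

The derivatives of this polynomial of order at most two are expectations of difference quotients of $P$ with steps of order $1/L$. These quotients are $O(L^2)$ everywhere, and near our compact set they converge uniformly to the derivatives of $P$. By Hoeffding's inequality, the sampled frequencies leave any fixed neighbourhood of their mean with exponentially small probability. Hence $\pi/L\to P$ in $C^2$ on that set.

Now move probability from action $l$ to action $k$ for all members of $i$'s group, whose size is $\beta L$ with $\beta\in\{1,\varepsilon\}$. The derivative of $\pi/L$ in this direction is $\beta(u_{i,k}(x)-u_{i,l}(x))$. By the envelope theorem, that of $P$ is $\beta(\phi_{i,k}(z^*)-\phi_{i,l}(z^*))$. This proves (12).

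### Step 6: The slow motion

Write the synchronised dynamics as
$$\dot\zeta=\varepsilon G(\zeta,y),\qquad\dot y=E(\zeta,y).$$
By (7), (11) and (12), taking first $\varepsilon$ small and then $L$ large makes $(G,E)$ arbitrarily $C^1$-close on $Q\times\mathcal Y$ to
$$G_j^0=\frac{\lambda(\zeta_j,b_{j,2},\zeta_j)}{\alpha(\zeta_j,\zeta_j)}\,T_j(\tilde x,\zeta),\qquad E^0=\big(\nu(\zeta_j,\zeta_j)-b_{j,2},\ V(\tilde b_j,u^j(\zeta))\big)_j.$$
By (3), $\langle v,D_yE^0v\rangle\le-2c|v|^2$ in the product norm. The field $E^0$ vanishes on the graph of
$$\varphi^0(\zeta)=\big(\nu(\zeta_j,\zeta_j),\ \hat b(u^j(\zeta))\big)_j\in\operatorname{int}\mathcal Y.$$
By (10) and the definition of $\mu$,
$$G^0(\zeta,\varphi^0(\zeta))=\sigma^2X(\zeta),\qquad\zeta\cdot G^0(\zeta,y)<0\quad\text{for }|\zeta|\ge2.\tag{13}$$

We use the persistence theorem of Fenichel (1971, Theorem 1) in the following form. Suppose that a compact smooth manifold without boundary consists of rest points of a vector field and is linearly attracting in the normal directions. Then every sufficiently $C^1$-close field has an invariant $C^1$ manifold, which tends to the original one in $C^1$ as the perturbation tends to zero.

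Take a smooth map from the torus $(\mathbb R/8\mathbb Z)^d$ into $Q$ which is the identity on $[-5/2,5/2]^d$, and substitute it for the argument $\zeta$ in all the functions above. The theorem applies to the field $(0,E^0)$, the graph of $\varphi^0$ and the perturbation $(\varepsilon G,E)$. Restricting to $|\zeta|\le2$, we obtain a map $\varphi$, arbitrarily $C^1$-close to $\varphi^0$, with
$$E(\zeta,\varphi(\zeta))=\varepsilon D\varphi(\zeta)\,G(\zeta,\varphi(\zeta)).\tag{14}$$
Set
$$Y(\zeta)=\sigma^{-2}G(\zeta,\varphi(\zeta)),\qquad\kappa=\varepsilon\sigma^2,\qquad\hat\iota(\zeta)=(\zeta,\varphi(\zeta)).$$
By (13), $Y$ is arbitrarily $C^1$-close to $X$ on $|\zeta|\le2$. Equation (14) gives hypothesis (i) of Lemma 3. The map $\iota$ is an embedding because its coordinates include $q(\zeta_1),\dots,q(\zeta_d)$.

It remains to follow a projected approximate solution. The inequality in (13) also holds for $G$, and by continuity it holds slightly beyond $Q$. Since $\operatorname{dist}(\zeta,Q)\to0$, eventually $|\zeta|<2$. Then (14) and the bound on $D_yE^0$ give, for small $\varepsilon$ and large $L$,
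$$\tfrac{d}{d\tau}|y-\varphi(\zeta)|\le-\tfrac32c\,|y-\varphi(\zeta)|+O(e^{-c\tau}).$$
Hence $y-\varphi(\zeta)=O(e^{-c\tau})$ and $\dot\zeta=\kappa Y(\zeta)+O(e^{-c\tau})$. As $\zeta\cdot Y(\zeta)<0$ for $1\le|\zeta|\le2$, the path eventually stays in $B$.

The rate $c$ does not depend on $\varepsilon$ or $L$, and the Lipschitz constant of $Y$ stays bounded. So Lemma 4 applies for small $\varepsilon$ and gives (iii). The convention for entire solutions gives (ii), and Lemma 3 completes the proof. □

## Appendix D The proof of Theorem 2

Suppose first that $\delta=1$ and $DC\,\mathbf 1\equiv0$. This includes the case of symmetric $DC$, since the columns of $DC$ sum to zero. Then $C$ is, or extends to, a rule in (T), and Slutsky symmetry is the same as symmetry of $DC$. Adding to $\pi_i$ a term independent of $i$'s action changes neither the choice process nor the equilibria. In particular, payoffs can be made positive. Both conclusions follow from Theorem 1.

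In the remaining cases, we prove universality by using the players' sensitivity to the payoff level. The convention on entire solutions from Appendix C remains in force.

**Step 1: One player.** Let the expected payoff vector be $u^0+\eta t\mathbf 1$, where $t\in[-3,3]$ may vary over time. We choose $u^0$ so that, for small $\eta$, the state is within $O(e^{-\tau/3})$ of a line, on which the mean dynamics have the form
$$\dot\xi=A_0(\xi)+\eta tA_1(\xi).$$
We also arrange that $\xi$ eventually lies in $[-1,1]$, that $A_0'\le-1/2$ there, and that $A_0$ has an interior zero $\xi^0$ at which $A_1>0$ and $dx_1/d\xi\ne0$.

If $\delta=1$, relabel the actions and choose $u^0$ with $(DC(u^0)\mathbf 1)_1\ne0$. The line is $u^0+\xi\mathbf 1$, with $A_0=-\xi$ and $A_1=1$.

If $\delta<1$, take $u^0=(\eta_0,0,\dots,0)$ with $\eta_0>0$ small. The mean dynamics are
$$\dot b_k=g(x_k)u_k-g(x_m)u_m-b_k.$$
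Thus $b$ eventually lies in $[-1,1]^m$, and $b_m=O(e^{-\tau/3})$. For $1<k<m$, the drift of $b_k-b_m$ is $(1-\delta)\eta t(x_k-x_m)-(b_k-b_m)$. Permutation symmetry gives $|x_k-x_m|=O(|b_k-b_m|)$, so $b_k=O(e^{-\tau/3})$ for small $\eta$. The line is $(\xi,0,\dots,0)$, with
$$A_0=\eta_0g(x_1)-\xi,\qquad A_1=(1-\delta)(x_1-x_m).$$
For small $\eta_0$, we have $A_0'\le-1/2$ on $[-1,1]$. The zero $\xi^0$ lies in $(0,\eta_0]$, so $x_1>x_m$ there.

In either case, $\xi$ eventually lies within $O(\eta)$ of $\xi^0$. Near $\xi^0$, the function $\zeta=-A_0/(\eta A_1)$ is a coordinate, and its range contains $[-4,4]$ for small $\eta$. In this coordinate,
$$\dot\zeta=\lambda(\zeta)(t-\zeta),\qquad x_1=q(\zeta),$$
with $\lambda>0$ and $q'\ne0$. Fix such an $\eta$, small enough that also $A_0'+\eta tA_1'\le-2/5$.

**Step 2: The game.** Extend $X$ as in Appendix C, and put $\phi_j(z)=z_j+\kappa X_j(z)/\lambda(z_j)$. For small $\kappa$, the map $\phi$ sends $Q$ into the interior of $Q'=[-\ell,\ell]^d$ for some $\ell\in(2,3)$. Choose a smooth function $\hat q:[0,1]\to[-3,3]$ with $\hat q(q(t))=t$ for $|t|\le\ell$.

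Take $d$ groups of $L$ players. Let $Z_l(s_{-i})$ be $\hat q$ evaluated at the fraction of members of group $l$, other than $i$, who choose action 1. A member $i$ of group $j$ receives
$$\pi_i(s)=u^0_{s_i}+\eta\,\phi_j(Z(s_{-i})).$$
This game has the potential $\sum_iu^0_{s_i}$, and its payoffs are positive when $\mathcal D$ requires it, provided $\eta$ is small.

For two members $i,i'$ of one group, the expected values of $\phi_j$ differ by $O(1/L)\,|x_{i,1}-x_{i',1}|$. For large $L$, the contraction rate $2/5$ therefore gives $\xi_i-\xi_{i'}=O(e^{-\tau/3})$.

At synchronised states on the lines of Step 1, the expectation of $\phi_j(Z)$ is a Bernstein polynomial of a smooth function. It converges to $\phi_j(\zeta)$ in $C^1(Q')$ as $L\to\infty$. The dynamics there are thus $\dot\zeta=\kappa Y(\zeta)$, with $Y\to X$ in $C^1(Q')$.

Since the values of $\phi$ lie in a compact subset of the interior of $Q'$, every projected approximate solution eventually stays in $Q'$. It then enters $B$, because $\zeta\cdot Y(\zeta)<0$ on $Q'\setminus\operatorname{int}B$. For $\kappa$ small and then $L$ large, Lemma 4 with $c=1/3$ and Lemma 3 give universality. □
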